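\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{The local significance level of critical surfaces:\\ the Brownian sheet is least favourable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dependence map consists of many exact local tests, performed at a common level $\eta$ that is usually found by simulation. We determine how small this level has to be. We consider sums of arbitrary scores over orthants defined by $d$ independent rankings. This class contains the empirical copula and the permutation statistics used for selecting a cutpoint. We prove that the probability that some exact $p$-value is at most $\eta$ does not exceed $(1+o(1))\,\eta\log^d(1/\eta)$ times the logarithmic volume of the scanned region. The bound is uniform in the sample size and in the scores, so it holds also where no normal approximation is valid. Its constant is that of the Brownian sheet and cannot be lowered.

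We also answer the question of \'Cmiel and Gibas about the rate of the local significance level of their critical surfaces. For every resolution $k\to\infty$ this level is of order $(\log k\log\log k)^{-2}$, with an explicit constant that changes its form at $k=\sqrt n$.
\end{abstract}

\begin{quote}
\textit{Keywords}: Critical surfaces; Equal local levels; Permutation test; Quantile dependence function; Brownian sheet.
\end{quote}

\tableofcontents

\section{Introduction}

A test of independence is more informative when it shows where independence fails. A common way to obtain this information is to perform a local test at every pair of cutpoints and to display the significant ones. The price is a multiple testing correction, and the sensitivity of the display depends on how large that correction is.

There are many displays of this kind. Examples are the dependence diagrams of \'Cmiel and Ledwina (2024), the envelopes of Dvo\v{r}\'ak and Mrkvi\v{c}ka (2022), the maps of Medovikov (2026) and the hypergeometric overlap maps used in genomics (Plaisier et al.\ (2010), Leibovich and Yakhini (2014)). \'Cmiel and Gibas (2025) give every local test the same exact level, and choose the largest level $\eta_{k,n}(\alpha)$ that keeps the overall level $\alpha$ on a $k\times k$ partition. They show that $\alpha/k^2\le\eta_{k,n}(\alpha)\le\alpha$ and compute it by simulation. They ask for its rate, and whether it tends to zero at all.

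The closest results concern one dimension. For the goodness-of-fit test of Berk and Jones (1979), the local level is asymptotic to $-\log(1-\alpha)/(2\log n\log\log n)$; see Gontscharuk and Finner (2017) and Moscovich et al.\ (2016). Miller and Siegmund (1982) and Lausen and Schumacher (1992) derived corrections for the selection of one cutpoint from a fixed central range. Einmahl (1996) studied the standardized multivariate empirical process. All these results rest on a Gaussian approximation. Exact local tests, however, are used precisely because this approximation fails, as it does for small expected counts, for heavy-tailed scores and at very small levels. It is then not clear that the Gaussian correction is large enough.

Our main result states that, to first order, it always is. The Brownian sheet is least favourable among all scans of exact permutation tests based on orthant sums, in every dimension and with no condition on the scores. The reason is informational. Conditioning on a local rejection costs entropy $\log(1/\eta)$, and exchangeability spreads this cost evenly over the observations. Near the rejection, the sums therefore look like a mixture of tilted random walks with a bounded entropy rate. A recurrence argument shows that different tilts cannot take turns to produce additional rejections, and Doob's inequality then gives the Gaussian constant. Our second result is the exact asymptotic form of $\eta_{k,n}(\alpha)$.

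The paper is organized as follows. Section 2 defines the critical surfaces and the general scan. Section 3 states the results. Section 4 gives examples and a comparison with published simulations. Sections 5 and 6 contain the proofs.

\section{Critical surfaces and scans of exact tests}

Let $C_n$ be the empirical copula of a sample of size $n$ from a bivariate distribution with continuous margins. The estimator of the quantile dependence function is
\[
q_n(u,v)=\frac{C_n(u,v)-uv}{\sqrt{uv(1-u)(1-v)}} .
\]
For $2\le k\le n$ and $s,t\in\{1,\dots,k\}$, let $Q_{st}$ be the mean of $q_n(i/n,j/n)$ over those $1\le i,j\le n-1$ for which $(i/n,j/n)$ lies in the cell $(\frac{s-1}k,\frac sk]\times(\frac{t-1}k,\frac tk]$. Cells without such points are omitted. The choice $k=n$ means no smoothing.

All probabilities in this paper are computed under the hypothesis of independence. The \emph{critical surfaces} $L_{st}$ and $U_{st}$ are quantiles of $Q_{st}$ of orders $\eta/2$ and $1-\eta/2$. We say that a cell is \emph{marked} if $Q_{st}\notin[L_{st},U_{st}]$. The \emph{local significance level} is
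\[
\eta_{k,n}(\alpha)=\sup\{\eta\in[0,\alpha]:\ P(\text{some cell is marked})\le\alpha\}.
\]

We now describe the general scan. Let $c_1,\dots,c_n$ be arbitrary real \emph{scores}, and let $R^1,\dots,R^d$ be independent uniform permutations of $\{1,\dots,n\}$. For a vector of cutpoints $z\in\{1,\dots,n-1\}^d$ put
\[
S_z=\sum_{r=1}^n c_r\,1(R^1_r\le z_1,\dots,R^d_r\le z_d).
\]
The exact $p$-value at $z$ is $p_z=\bar F_z(S_z)$, where $\bar F_z(y)=P(S_z\ge y)$. Lower tails are covered by changing the sign of the scores. Intervals of cutpoints are always intervals of integers. For a box $B=\prod_{l}[m_l,M_l]$ we write
\[
\vol(B)=\prod_{l=1}^d\log(M_l/m_l).
\]

\begin{remark}
For $c\equiv1$ the ratio $S_z/n$ is the $d$-variate empirical copula. If also $d=2$, then $p_z$ is the $p$-value of Fisher's exact test. For $d=1$ we obtain the two-sample permutation test with arbitrary scores, applied at every cutpoint of a covariate.
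\end{remark}

\section{The main results}

\begin{theorem}\label{t1}
Fix $d\ge1$ and consider boxes $B=\prod_l[m_l,M_l]$ with $1\le m_l\le M_l\le n/2$.
\begin{itemize}
\item[(a)] There is a constant $C_d$ such that for all $n$, all scores, all $B$ and all $\eta\in(0,1)$
\[
P\Big(\min_{z\in B}p_z\le\eta\Big)\le C_d\,\eta\prod_{l=1}^d\Big(1+\log\frac e\eta\,\log\frac{M_l}{m_l}\Big).
\]
\item[(b)] If $\eta\to0$ and $\min_l M_l/m_l\to\infty$, then, uniformly in $n$, the scores and $B$,
\[
P\Big(\min_{z\in B}p_z\le\eta\Big)\le(1+o(1))\,\vol(B)\,\eta\log^d(1/\eta).
\]
\item[(c)] Fix integer ratios $M_l/m_l\ge2$. As $\eta\to0$, the supremum of the above probability over $n$, the scores and the boxes with these ratios is at least $(1-o(1))\vol(B)\,\eta\log^d(1/\eta)$.
\end{itemize}
\end{theorem}

No relation between $\eta$ and $n$ is assumed. The theorem gives a local level in closed form that is asymptotically valid for all scores at once.

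\begin{corollary}\label{c1}
Let $\alpha\in(0,1)$, and perform every one-sided local test in $B$ at the level
\[
\eta=\frac{\alpha}{\vol(B)\,\log^d(\vol(B)/\alpha)} .
\]
If $\min_lM_l/m_l\to\infty$, then the overall level is at most $(1+o(1))\alpha$, uniformly in $n$, the scores and $\alpha$.
\end{corollary}

For the critical surfaces we can find the local level itself. Put
\[
a_{k,n}=4\log^2k-2\big(\max\{0,\log(k^2/n)\}\big)^2 .
\]
This is the area of the polygon $\{(x,y):\max(|x|,|y|)\le\log k,\ |x|+|y|\le\log n\}$. The polygon is a square for $k\le\sqrt n$ and an octagon for $\sqrt n<k<n$.

\begin{theorem}\label{t2}
Let $\alpha\in(0,1)$ be fixed, and let $k=k(n)\le n$ tend to infinity. Then
\begin{equation}\label{law}
\eta_{k,n}(\alpha)\sim\frac{-\log(1-\alpha)}{4\,a_{k,n}\,(\log\log k)^2}.
\end{equation}
\end{theorem}

The local level therefore tends to zero, but more slowly than any power of $k$. For the recommended resolution $k\approx\sqrt n$ it is asymptotic to $-\log(1-\alpha)/(2\log n\log\log n)^2$. Without smoothing it is half as large.

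\begin{remark}
Part (b) of Theorem \ref{t1} is proved by a compactness argument, which gives no rate for the term $o(1)$. We have not tried to make $C_d$ small. The results thus describe the size of the correction, but they do not replace simulation in small samples.
\end{remark}

\section{Examples and numerical results}

\subsection{Selection of a cutpoint}
Let $d=1$. The sum over the first $i$ ranks is a constant minus the sum over the last $n-i$ ranks, so Theorem \ref{t1} applies to both halves of the range. If $\eta\to0$ and $n/m\to\infty$, then
\[
P\Big(\min_{m\le i\le n-m}p_i\le\eta\Big)\le(2+o(1))\,\eta\log(1/\eta)\log(n/m).
\]
The right side is the leading term of the correction of Miller and Siegmund (1982). Here it is an upper bound for all scores, including raw observations without finite moments, and $m=1$ is allowed.

\subsection{Comparison with simulated local levels}
Table \ref{tab} compares \eqref{law} with the Monte Carlo values reported by \'Cmiel and Gibas (2025), who also use a slightly modified partition. These values vary by a factor of eleven, and the formula lies between 17\% and 26\% below them. The values of $k$ are small, so the table is only an illustration.

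\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$(n,k)$ & $(25,6)$ & $(73,9)$ & $(100,11)$ & $(400,21)$ & $(517,23)$\\ \hline
Monte Carlo & 0.361 & 0.137 & 0.0977 & 0.0378 & 0.0330\\
Formula \eqref{law} & 0.300 & 0.107 & 0.0731 & 0.0279 & 0.0250\\
Bonferroni, $\alpha/k^2$ & 0.139 & 0.062 & 0.0413 & 0.0113 & 0.0095\\ \hline
\end{tabular}
\caption{Local significance levels, in percent, for $\alpha=5\%$.}\label{tab}
\end{table}

\section{Proof of Theorem \ref{t1} and Corollary \ref{c1}}

Throughout, $\lambda=\log(e/\eta)$. We first remove the atoms. Let $V$ be uniform on $(0,1)$ and independent of the rankings. Let $\sigma>0$ be smaller than every nonzero difference between two subset sums of the scores. Choose $t_z(\eta)$ so that the event
\[
A_z(\eta)=\{S_z+\sigma V>t_z(\eta)\}
\]
has probability exactly $\eta$. For $\eta\ge1$ it is the whole space. Every event $\{S_z>t\}$ of probability at most $\eta$, in particular $\{p_z\le\eta\}$, is almost surely contained in $A_z(\eta)$. We write $A_B(\eta)=\bigcup_{z\in B}A_z(\eta)$. For a box $B\subset[1,n-1]^d$ let
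\[
\rho(B)=\max_l\frac{M_l-m_l}{\min(m_l,\,n-M_l)} .
\]
We use two propositions, which are proved in the subsections below. Their constants do not depend on $n$ or on the scores.

\begin{proposition}\label{p1}
For every $\eps\in(0,1]$ there is $\theta=\theta(\eps,d)>0$ such that, if $\eta\in(0,1)$ and $\rho(B)\lambda\le\theta$, then
\[
P(A_B(\eta))\le(1+\eps)\eta\qquad\text{and}\qquad P\Big(\bigcap_{z\in B}A_z(\eta)\Big)\ge4^{-d}\eta .
\]
\end{proposition}

\begin{proposition}\label{p2}
For every $\eps>0$ there are $H,K\ge1$ such that, if $\lambda\ge K$ and $K\lambda\le m_l\le n/K$ for all $l$, then the box $B=\prod_l[m_l,m_l(1+H/\lambda)]$ satisfies $P(A_B(\eta))\le(1+\eps)H^d\eta$.
\end{proposition}

To prove (a), split each side of $B$ into $O(1+\lambda\log(M_l/m_l))$ intervals to which Proposition \ref{p1} applies, and add up the bounds.

To prove (b), fix $\eps$ and take $H,K$ from Proposition \ref{p2}. The part of a side that lies outside $[K\lambda,n/K]$ splits into $O(\lambda)$ intervals to which Proposition \ref{p1} applies. Hence the points with a coordinate in such a part contribute
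\[
O\Big(\frac{\eta\lambda^d\vol(B)}{\min_l\log(M_l/m_l)}\Big)=o\big(\eta\lambda^d\vol(B)\big).
\]
The remaining points are covered by at most $(1+o(1))\vol(B)(\lambda/H)^d$ boxes from Proposition \ref{p2}. This gives (b). Corollary \ref{c1} follows, because there $\log(1/\eta)\sim\log(\vol(B)/\alpha)$.

For (c) we need a classical result; see Piterbarg (1996), Lemma 6.4 and Theorem 7.1. We write $\bar\Phi$ for the standard normal tail.

\begin{fact}\label{f1}
Let $Z$ be the centred stationary Gaussian field on $\mathbb R^d$ with covariance $\exp(-\sum_l|x_l|/2)$, that is, the standardized Brownian sheet in logarithmic coordinates. For a fixed rectangle $R$ of volume $|R|>0$,
\[
P\big(\sup_RZ>b\big)\sim|R|\,(b^2/2)^d\,\bar\Phi(b)\qquad\text{as }b\to\infty.
\]
\end{fact}

Let half of the scores be $1$ and half be $-1$, and take $m_l=\lfloor\delta n\rfloor$ and $z_l=\lfloor m_le^{x_l}\rfloor$. Let $n\to\infty$ and then $\delta\to0$. By the combinatorial central limit theorem, the finite-dimensional distributions of the standardized $S_z$ converge to those of $Z(x)$. So the supremum in (c) is at least $P(\sup_RZ>b)$, where $\bar\Phi(b)=\eta$ and $|R|=\vol(B)$. Since $b^2/2\sim\log(1/\eta)$, Fact \ref{f1} gives (c). \qed

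\subsection{Proof of Proposition \ref{p1}}

Fix a direction $l$, and call the ranks in the $l$-th ranking \emph{positions}. The \emph{content} of a position consists of the label $r$ of the observation that holds it, together with the other $d-1$ ranks of that observation. Read along the positions, the contents form $d$ independent uniform permutations. Rearranging the contents therefore preserves their law.

\begin{lemma}\label{l1}
Let $W\subset J$ be sets of positions. Let the event $A$, which may also involve variables independent of the rankings, be invariant under rearrangements within $J$. Let $g$ be a $[0,1]$-valued function of the contents of $W$, and put $\Delta=\frac{|W|}{|J|}\log\frac1{P(A)}$. Then
\[
|E(g\mid A)-Eg|\le\sqrt{2\Delta}\qquad\text{and}\qquad E(g\mid A)\le\frac{1+4\Delta}{\log(1/Eg)} .
\]
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_N$ be positive functions of the restrictions of a uniform permutation $\pi$ to disjoint sets. Then
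\begin{equation}\label{BL}
E\prod_j\sqrt{f_j}\le\prod_j\sqrt{Ef_j}.
\end{equation}
This inequality is due to Carlen et al.\ (2006) and Barthe et al.\ (2011), and we recall their argument. Let $\mathcal Lf(\pi)=\sum_\tau(f(\pi\tau)-f(\pi))$, where $\tau$ runs over all transpositions. In this sum $\pi\tau$ can be replaced by $\tau\pi$, so $f_{j,t}=e^{t\mathcal L}f_j$ depends on the same restriction as $f_j$. Passing from $\pi$ to $\pi\tau$ changes at most two of these functions. The arithmetic-geometric mean inequality then gives $\partial_tF_t\ge\mathcal LF_t$ for $F_t=\prod_j\sqrt{f_{j,t}}$. Thus $EF_t$ increases from the left side of \eqref{BL} to the right side.

Applying \eqref{BL} to one permutation after another extends it to functions of contents. Place copies of $g$ on $N=\lfloor|J|/|W|\rfloor\ge|J|/(2|W|)$ disjoint subsets of $J$. By invariance, Jensen's inequality and \eqref{BL}, for every real $s$,
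\[
sN\,E(g\mid A)\le\log\frac1{P(A)}+\frac N2\log Ee^{2sg}.
\]
The first bound follows from Hoeffding's inequality $Ee^{2s(g-Eg)}\le e^{s^2/2}$ by optimizing $s$. For the second, take $e^{2s}=1/Eg$, so that $Ee^{2sg}\le2$.
\end{proof}

In the rest of this subsection we write $z=(i,x)$, where $i$ is a position and $x$ collects the other coordinates. The next lemma is related to the local Chernoff inequalities of Keller and Klein (2019). The one after it is an inequality of L\'evy--Ottaviani type.

\begin{lemma}\label{l2}
Let $i<j$, $\eps\in(0,1]$ and $\eta'=(1+\eps)\eta<1$. Put
\[
\Gamma=\{S_{(j,x)}-S_{(i,x)}<t_{(j,x)}(\eta')-t_{(i,x)}(\eta)\},\qquad \delta^2=\frac{2(j-i)\lambda}{\min(j,n-i)} .
\]
Then $A_{(i,x)}(\eta)\setminus\Gamma\subset A_{(j,x)}(\eta')$ and $P(\Gamma)\le3\delta/\eps$.
\end{lemma}

\begin{proof}
The inclusion is immediate, and so is $\Gamma\cap A_{(j,x)}(\eta')\subset\Gamma\cap A_{(i,x)}(\eta)$. Apply Lemma \ref{l1} with $W=(i,j]$, taking $J=[1,j]$ on the left and $J=(i,n]$ on the right. This gives $(1+\eps)(P(\Gamma)-\delta)\le P(\Gamma)+\delta$.
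\end{proof}

\begin{lemma}\label{l3}
For every $\eps\in(0,1]$ there is $\theta_0>0$ with the following property. Let $\mathcal X$ be a set of values of $x$, let $h\ge1$ and let $I\subset[m,m+h]$. Assume that
\begin{itemize}
\item[(i)] $[h,2h]$ is split into $N$ intervals $J$ such that $P(A_{J\times\mathcal X}(\eps/4))\le\eps/2$ for the scores $-c$;
\item[(ii)] $h(\lambda+\log N)\le\theta_0\min(m,n-m)$.
\end{itemize}
Let the event $D$ be determined by $V$ and the contents of $[1,m]$, and put $E=D\cap A_{I\times\mathcal X}(\eta)$. Then
\[
P\big(E\setminus A_{\{m+2h\}\times\mathcal X}((1+\eps)\eta)\big)\le\eps\max(P(E),\eta^2).
\]
\end{lemma}

\begin{proof}
We may assume that $(1+\eps)\eta<1$. Put $j=m+2h$, so that $j-i\in[h,2h]$ for $i\in I$. Let $\Gamma_{ix}$ be the event from Lemma \ref{l2}. For small $\theta_0$ its probability is at most $\eps/4$. Let $\Gamma'_{ix}$ be the same event with the positions $(i,j]$ replaced by the last $j-i$ positions. Let $\Gamma'_J$ be the union of the $\Gamma'_{ix}$ with $j-i\in J$ and $x\in\mathcal X$. Sums over final segments have the same joint law as sums over initial segments, so (i) gives $P(\Gamma'_J)\le\eps/2$.

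Order the pairs $(i,x)$ lexicographically. Let $E_{ix}$ be the part of $E$ on which $(i,x)$ is the first pair such that $A_{(i,x)}(\eta)$ occurs. This event is determined by $V$ and the contents of $[1,i]$. Hence $P(E_{ix}\cap\Gamma_{ix})=P(E_{ix}\cap\Gamma'_{ix})$.

Let $E_J$ be the union of the $E_{ix}$ with $j-i\in J$. It is invariant under rearrangements within $(m+h,n]$, while $\Gamma'_J$ depends only on the last $2h$ positions. By Lemmas \ref{l2} and \ref{l1}, the probability to be bounded is at most
\[
\sum_JP(E_J\cap\Gamma'_J)\le\frac\eps2P(E)+\sqrt{\frac{4h}{n-m-h}}\sum_J\psi(P(E_J)),\qquad\psi(y)=y\sqrt{\log(e/y)} .
\]
The function $\psi$ is concave and increasing on $[0,1]$. With $y=\max(P(E),\eta^2)$, the last sum is therefore at most $N\psi(y/N)\le y\sqrt{2(\lambda+\log N)}$. Now use (ii).
\end{proof}

We prove both inequalities of Proposition \ref{p1} by induction on the number of sides of $B$ that have more than one point. For a single point they are trivial. Write $B=[m,m+h]\times\mathcal X$.

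\emph{The union.} Put $\eps_1=\eps/10$ and $\gamma=\eps_1/4$. Let $\theta'$ be the constant that corresponds to $\eps_1$ for boxes with fewer nontrivial sides. Fix $\mathcal X$ and $\eta_0\le\gamma$ with $\rho(\mathcal X)\log(e/\eta_0)\le\theta'$. We claim that for a small constant $\theta''$, all scores and all $\eta\ge\eta_0$,
\[
h\lambda\le\theta''\min(m,n-m-h)\quad\Longrightarrow\quad P(A_B(\eta))\le(1+\eps)\eta .
\]
We use a second induction, on $h$. The case $h=0$ is already known. For $h\ge1$, split $[h,2h]$ into $N\le3\log(e/\gamma)/\theta''$ intervals of length at most $\theta''h/\log(e/\gamma)<h$. The claim for these intervals, at the level $\gamma$, gives assumption (i) of Lemma \ref{l3} with $\eps_1$. Assumption (ii) holds for small $\theta''$, because $\theta''(1+\log N)\to0$ as $\theta''\to0$. Thus
\[
P(A_B(\eta))\le(1+\eps_1)^2\eta+\eps_1\max(P(A_B(\eta)),\eta),
\]
which proves the claim. It remains to take $\eta_0=\min(\eta,\gamma)$ and $\theta=\min(\theta'',\theta'/\log(e/\gamma))$.

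\emph{The intersection.} We show that each nontrivial side costs a factor of at most $4$. By the first inequality there is $\theta_1\in(0,1)$ such that $P(A_{B'}(1/8))\le1/4$ whenever $\rho(B')\le\theta_1$. Put $g=\lceil h/\theta_1\rceil$ and
\[
D=\bigcap_{x\in\mathcal X}A_{(m-g,x)}(\eta/2).
\]
For $(j,x)\in B$, consider the event $\Gamma$ of Lemma \ref{l2} with $i=m-g$ and the levels $\eta/2$ and $\eta$. For small $\theta$ each of these events has probability at most $1/8$. They are lower tail events for sums that are jointly distributed as the $S_z$ with $z\in[g,g+h]\times\mathcal X$. So their union has probability at most $1/4$.

By induction $P(D)\ge4^{-d}\eta$. Lemma \ref{l1} with $W=(m-g,m+h]$ and $J=(m-g,n]$ shows that, for small $\theta$, the union has probability at most $1/2$ given $D$. Hence $P(\bigcap_BA_z(\eta))\ge P(D)/2$. Together with the halving of the level in $D$, this is the required factor $4$. \qed

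\subsection{Proof of Proposition \ref{p2}}

Suppose that the proposition fails for some $\eps$. Taking $K=H^2$, we obtain a sequence of counterexamples along which
\[
H\to\infty,\qquad H/\lambda\to0,\qquad m_l/\lambda\to\infty,\qquad m_l/n\to0 .
\]
Fix a small $\eps_1>0$, then a small $\kappa\in(0,1/8]$, and then a large integer $T$. Put $h_l=\lfloor\kappa m_l/\lambda\rfloor$. For $z\in\mathbb Z^d$, let $\hat z$ be the grid point with coordinates $m_l+z_lh_l$.

\paragraph{Reduction to the grid.}
The box is covered by $(1+o(1))(H/(\kappa T))^d$ blocks $\prod_l[\hat o_l,\hat o_l+Th_l)$, whose corners $o$ fill a box in $T\mathbb Z^d$. Cut the first side of a block into $T$ intervals of $h_1$ points. Apply Lemma \ref{l3} with $\eps_1$ to each of them, where $D$ is the event that no $A_z(\eta)$ occurs over the earlier intervals. Add up the results, and repeat the procedure in the other directions.

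Assumption (i) of the lemma follows from Proposition \ref{p1} at the fixed level $\eps_1/4$, with $N$ depending only on $\eps_1$ and $d$, because a block has $\rho\to0$. Assumption (ii) holds for small $\kappa$. Write $\eta'=(1+\eps_1)^d\eta$ and $\hat A_z=A_{\hat z}(\eta')$. We find that the block with corner $o$ contributes at most
\[
(1-\eps_1)^{-d}\eta'\beta_o+O(\eta^2),\qquad\text{where}\quad
\beta_o=\frac1{\eta'}P\Big(\bigcup_{z\in o+\{0,\dots,T+1\}^d}\hat A_z\Big).
\]
Put $G(T)=(\kappa T+2+\log(T+1))^d$. We will show that, along a subsequence,
\begin{equation}\label{goal}
\limsup\ (\text{the average of }\beta_o\text{ over all blocks})\le G(T+1).
\end{equation}
Since $G(T+1)/(\kappa T)^d\to1$ as $T\to\infty$, this gives a contradiction.

\paragraph{The local limit.}
The \emph{slab} $(l,i)$ is the set of positions $(m_l+(i-1)h_l,\,m_l+ih_l]$ in direction $l$, provided that it lies in $[1,n]$. It is \emph{inner} for $z$ if $i\le z_l$, and \emph{outer} otherwise. There are $(1+o(1))\lambda/\kappa$ inner slabs in each direction. The \emph{$z$-sum} of a slab is the total score of those observations in it whose other ranks do not exceed the corresponding coordinates of $\hat z$.

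Add $\sigma V_{l,i}$ to the $z$-sum, where the $V_{l,i}$ are new independent uniform variables, and transform the result by its own distribution function. This gives a uniform variable $\xi^z_{l,i}$, and the $z$-sum is a nondecreasing function of it. Let $\hat w^z_l$ be the empirical distribution of the $\xi^z_{l,i}$ over the inner slabs of direction $l$. Let $\Pi^*_z$ be the law of $\hat w^z=(\hat w^z_1,\dots,\hat w^z_d)$ given $\hat A_z$. If $\hat z$ is out of range, define $\Pi^*_z$ arbitrarily.

Let $\mathcal W$ be the set of nondecreasing probability densities $w$ on $(0,1)$ with $\int w\log w\le\kappa$, equipped with the topology of weak convergence. For $w\in\mathcal W^d$, $y\le z$ and $u=(u_{l,i})$ put
\[
\Lambda_{y,z}(w,u)=\prod_{l=1}^d\ \prod_{y_l<i\le z_l}w_l(u_{l,i}).
\]
For fixed $u$, we denote by $\Lambda_{y,z}\Pi$ the measure $\Lambda_{y,z}(w,u)\,\Pi(dw)$.

\begin{lemma}\label{l4}
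Suppose that, along a sequence of block corners $o$, we have $\Pi^*_{o+z}\to\Pi_z$ weakly for every $z\in\mathbb Z^d$. Then
\begin{itemize}
\item[(i)] every $\Pi_z$ is concentrated on $\mathcal W^d$;
\item[(ii)] for all $y,z$ and almost all $u$, one of the measures $\Lambda_{y\wedge z,y}\Pi_y$ and $\Lambda_{y\wedge z,z}\Pi_z$ is at least as large as the other on every set;
\item[(iii)] $\displaystyle\limsup\beta_o\le\int\max_{z\in\{0,\dots,T+1\}^d}(\Lambda_{0,z}\Pi_z)(\mathcal W^d)\,du$.
\end{itemize}
\end{lemma}

\begin{proof}
Relabel the grid so that $o=0$, and write $P_z=P(\,\cdot\mid\hat A_z)$. We begin with two observations.

First, the superscripts do not matter. For fixed $x,y\in\mathbb Z^d$, the $x$-sum and the $y$-sum of a slab are jointly distributed as two sums $S$ from a box with $\rho\to0$. Proposition \ref{p1}, applied at each fixed level, shows that $\xi^x_{l,i}-\xi^y_{l,i}\to0$ in probability. By the second bound of Lemma \ref{l1}, with $J=[1,\hat z_l]$ or $J=(\hat z_l,n]$, the same holds under every $P_z$, uniformly over the slabs. Hence the weak distance between $\hat w^x$ and $\hat w^y$ also tends to zero in $P_z$-probability.

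Second, under $P_z$, the vector $\hat w^z$ and any fixed finite set of variables $\xi^z_{l,i}$ converge jointly in law. In the limit $w$ has the law $\Pi_z$. Given $w$, the variables are independent, with law $w_l$ for inner slabs and uniform for outer slabs. For inner slabs this holds because permuting them in one direction preserves $\hat A_z$ and the $z$-sums in all other directions. For an outer slab, intersect $\hat A_z$ with any event concerning $\hat w^z$ and the other variables under consideration. Apply Lemma \ref{l1} to this intersection, with $J$ consisting of the slab and all positions above $n/2$. The error in independence is $O(\eta\sqrt{h_l\lambda/n})=o(\eta)$.

(i) Let $f$ be continuous on $[0,1]$ with $\int e^f=1$, and let $\delta>0$. Reveal the $N\sim\lambda/\kappa$ inner slabs of direction $l$ one at a time. Consider the event that the conditional expectation of $e^{f(\xi)}$ for the next slab exceeds $e^\delta$. By Lemma \ref{l1}, with $J$ as above, its probability is at most $\exp(-c_0n/h_l)$, where $c_0=c_0(f,\delta)>0$. This is eventually below $\eta^2$. If none of these $N$ events occurs, then $\exp(\sum f(\xi)-N\delta)$ is bounded by the final value of a martingale with mean one. Hence
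\[
P\Big(\int f\,d\hat w^z_l>\kappa+2\delta\Big)\le N\eta^2+e^{-N(\kappa+\delta)}=o(\eta).
\]
Use a countable dense set of such $f$ and the variational formula for relative entropy. It follows that, $\Pi_z$-almost surely, $w_l$ has a density with entropy at most $\kappa$.

Next, exchange an inner and an outer slab of direction $l$, together with their variables $V_{l,i}$. This does not decrease $S_{\hat z}$ when the outer slab has the larger $\xi$, and it changes only one atom of $\hat w^z_l$. For an interval $I$ to the left of an interval $I'$ and a continuous $\varphi\ge0$, we obtain in the limit
\[
|I'|\int\varphi(w_l)\,w_l(I)\,d\Pi_z\le|I|\int\varphi(w_l)\,w_l(I')\,d\Pi_z .
\]
So the density $w_l$ is almost surely nondecreasing.

(ii) Let $\Gamma=\{S_{\hat y}-t_{\hat y}(\eta')\ge S_{\hat z}-t_{\hat z}(\eta')\}$. On $\Gamma$ the event $\hat A_z$ implies $\hat A_y$, and off $\Gamma$ the reverse is true. Along a shortest lattice path, $S_{\hat y}-S_{\hat z}$ is a signed sum of slab sums, with one term for each slab between $z$ and $y$. Therefore $\Gamma$ states that the corresponding variables $\xi$, with suitable superscripts, lie in a subset of a cube that is monotone in each coordinate.

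Along a subsequence, the indicators of these subsets converge at all rational points. By monotonicity they then converge to the indicator of a monotone set $\mathcal G$, locally uniformly off a Lebesgue null set. By (i) and the two observations, $1_\Gamma-1_{\mathcal G}(\xi)\to0$ in probability under every $P_x$. For a continuous $\varphi\ge0$, pass to the limit in
\[
E\big[\varphi(\hat w^z,\xi^z)1_\Gamma\mid\hat A_z\big]\le E\big[\varphi(\hat w^z,\xi^z)1_\Gamma\mid\hat A_y\big].
\]
This gives $\Lambda_{y\wedge z,z}\Pi_z\le\Lambda_{y\wedge z,y}\Pi_y$ for almost all $u\in\mathcal G$. The opposite inequality off $\mathcal G$ follows in the same way.

(iii) Let $\Gamma_z$ be the event that $z$ is the first maximizer of $S_{\hat z}-t_{\hat z}(\eta')$ over $\{0,\dots,T+1\}^d$. Then $\beta_0=\sum_zP_z(\Gamma_z)$. Each $\Gamma_z$ is a finite intersection of events of the type used in (ii) and their complements. Along a subsequence of any given subsequence, the $\Gamma_z$ thus have limit sets $\mathcal G_z$. These sets partition the cube up to a null set, because all the slabs involved are outer under $P_0$. Hence $\beta_0\to\sum_z\int_{\mathcal G_z}(\Lambda_{0,z}\Pi_z)(\mathcal W^d)\,du$, and (iii) follows.
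\end{proof}

\paragraph{Recurrent limits.}
If all $\Pi_z$ were the same point mass, the integral in (iii) would be a product of expected maxima of martingales. The next lemma shows that recurrence is enough to obtain the same bound. We write $e_l$ for the unit vectors of $\mathbb Z^d$.

\begin{lemma}\label{l5}
Let the probability measures $\Pi_z$ satisfy (i) and (ii) of Lemma \ref{l4}. Assume that for each $l$ there is a sequence $j\to\infty$ along which $\Pi_{z+je_l}\to\Pi_z$ for all $z$. Then, for every $T$,
\[
\int\max_{z\in\{0,\dots,T\}^d}(\Lambda_{0,z}\Pi_z)(\mathcal W^d)\,du\le G(T).
\]
\end{lemma}

\begin{proof}
Let $\mathcal M_l$ be the set of nonconstant densities that occur as the $l$-th component of a point in the support of some $\Pi_z$.

\emph{Step 1.} We show that for $a,b\in\mathcal M_l$ and common continuity points $v_1,\dots,v_s$, with repetitions allowed, it is impossible that
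\begin{equation}\label{sep}
\prod_ia(v_i)<1<\prod_ib(v_i).
\end{equation}
Suppose that \eqref{sep} holds, where $a$ comes from the support of $\Pi_z$ and $b$ from that of $\Pi_{z'}$. The densities are monotone, so \eqref{sep} persists, with a margin, when $a$, $b$ and the $v_i$ are slightly perturbed. Choose correspondingly small open neighbourhoods $\mathcal O$ and $\mathcal O'$ of the two support points. By recurrence there is $\delta>0$ such that $\Pi_z(\mathcal O)\ge\delta$ and $\Pi_y(\mathcal O')\ge\delta$, where $y=z'+je_l$, for infinitely many $j$.

Let the coordinates $u_{l,i}$ between $z$ and $y$ run in complete cycles through small neighbourhoods of $v_1,\dots,v_s$. A bounded number of coordinates between $z$ and $y$ remain, and we place them in $(1/2,3/4)$. On this interval every $w\in\mathcal W$ lies between $1/2$ and $4$, by monotonicity, Pinsker's inequality and $\kappa\le1/8$. This defines a set of $u$ of positive measure.

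On this set, the measure $\Lambda_{y\wedge z,z}\Pi_z$ has bounded total mass, and its mass on $\mathcal O$ is bounded away from zero. As $j\to\infty$, the mass of $\Lambda_{y\wedge z,y}\Pi_y$ tends to zero on $\mathcal O$ and to infinity on $\mathcal O'$. This contradicts (ii).

\emph{Step 2.} All members of $\mathcal M_l$ vanish on the same set, up to null sets. Indeed, if $a(v)=0<b(v)$, then $v$ together with many copies of a point where $b>1$ satisfies \eqref{sep}.

Suppose that some $a\in\mathcal M_l$ takes values in $(0,1)$ on a set of positive measure, and let $b\in\mathcal M_l$. Consider the points $(\log a(v),\log b(v))$, where $v$ is a common continuity point with $a(v)>0$. By Step 1, the convex cone that they generate misses the open second and fourth quadrants. It contains a point with both coordinates positive, obtained from $v$ near $1$, and a point with negative first coordinate. The segment between these two points must pass through the origin. So the cone contains a line of slope $\gamma>0$, and then it must equal this line. Thus $b=a^\gamma$.

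The function $\gamma\mapsto\int_{\{a>0\}}a^\gamma$ is strictly convex where it is finite, is at most $1$ at $\gamma=0$, and equals $1$ at $\gamma=1$. Since $\int b=1$, it follows that $b=a$. Every direction is therefore of one of two types.
\begin{itemize}
\item[I.] $\mathcal M_l\subset\{a_l\}$ for a single $a_l\in\mathcal W$.
\item[II.] There is $\tau_l>0$ such that all members of the nonempty set $\mathcal M_l$ vanish on $(0,\tau_l)$ and are at least $1$ on $(\tau_l,1)$. The entropy bound gives $\tau_l\le-\log(1-\tau_l)\le\kappa$.
\end{itemize}

\emph{Step 3.} In a direction of type I, put $Y_i=\prod_{1\le j\le i}a_l(u_{l,j})$ and $Y^*=\max_{0\le i\le T}Y_i$. Under Lebesgue measure $(Y_i)$ is a martingale. As in Harremo\"es (2008), Doob's inequality and the variational formula for entropy give
\begin{equation}\label{doob}
EY^*-1\le E(Y_T\log Y^*)\le E(Y_T\log Y_T)+\log EY^*\le\kappa T+\log(T+1).
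\end{equation}

In a direction of type II, let $u_{l,z_l+1}>\tau_l$. Then $\Lambda_{z,z+e_l}\Pi_{z+e_l}$ has total mass at least $1$, so by (ii) it is at least $\Pi_z$. Let $\zeta_l\in\{0,\dots,T\}$ be the length of the initial run of values above $\tau_l$ among $u_{l,1},\dots,u_{l,T}$. We conclude that $\Lambda_{0,z}\Pi_z$ is nondecreasing in $z_l$ on $\{0,\dots,\zeta_l\}$.

\emph{Step 4.} For $D\subset\{1,\dots,d\}$, let $\mathcal W_D$ consist of those $w$ whose nonconstant components are exactly the ones indexed by $D$. We bound
\[
I_D=\int\max_z(\Lambda_{0,z}\Pi_z)(\mathcal W_D)\,du .
\]
Let $D'$ be the set of directions of type II in $D$. For $l\in D'$, the mass of $\mathcal W_D$ vanishes when $z_l>\zeta_l$. By Step 3 we may therefore put $z_l=\zeta_l$ in the maximum.

Fix the values $\zeta_l$, $l\in D'$. Let $y$ have these coordinates in $D'$ and zeros elsewhere. By (ii), the measures $\Lambda_{y,z}\Pi_z$ with $z_l=\zeta_l$ for $l\in D'$ are totally ordered. They do not depend on the coordinates $u_{l,i}$ with $l\in D'$. Since $\Lambda_{0,z}=\Lambda_{0,y}\Lambda_{y,z}$, the maximizing $z$ can be chosen independently of these coordinates. Integrate them out over the set on which the run lengths take the fixed values. The result is
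\[
\Pi_z(\mathcal W_D)\prod_{l\in D'}\tau_l^{1(\zeta_l<T)}\prod_{l\in D\setminus D'}\ \prod_{1\le i\le z_l}a_l(u_{l,i}).
\]
Now use $\Pi_z(\mathcal W_D)\le1$, bound each of the last products by its maximum, apply \eqref{doob} and sum over $\zeta$. A direction in $D'$ gives the factor $1+T\tau_l\le1+\kappa T$. Hence
\[
I_D\le(\kappa T+1+\log(T+1))^{|D|},
\]
and the sum of these bounds over all $D$ is $G(T)$.
\end{proof}

\paragraph{End of the proof.}
Choose the block corner $o$ uniformly at random. The random element $\big((\Pi^*_{o+z})_{z\in\mathbb Z^d},\beta_o\big)$ takes values in a compact metric space, so it converges in law along a subsequence. By Skorokhod's representation we may assume that the convergence is almost sure. Lemma \ref{l4} then applies to almost every realization.

The number of blocks along each side tends to infinity. Hence the law of the limit $(\Pi_z)$ is invariant under the shifts by $Te_1,\dots,Te_d$. By the Poincar\'e recurrence theorem, almost every realization satisfies the assumption of Lemma \ref{l5}. Thus $\lim\beta_o\le G(T+1)$ almost surely, and bounded convergence gives \eqref{goal}. \qed

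\section{Proof of Theorem \ref{t2}}

Fix $\chi>0$ and put $\eta=\chi/(4a_{k,n}(\log\log k)^2)$. Since $2\log^2k\le a_{k,n}\le4\log^2k$, we have $\lambda\sim2\log\log k$ and $a_{k,n}\eta\lambda^2\to\chi$. The probability that some cell is marked is nondecreasing in $\eta$. It is therefore enough to prove that
\begin{equation}\label{poisson}
P(\text{some cell is marked})\to1-e^{-\chi}.
\end{equation}
Put $\bar s=\min(s,k+1-s)$ and $\mu_{st}=n\bar s\bar t/k^2$. Fix a small $\eps>0$. We call a cell \emph{regular} if $\bar s$, $\bar t$ and $\mu_{st}$ are all at least $k^\eps$.

\subsection{The irregular cells}

Let $d\le2$, $16\eta<1$ and $\rho(B)\lambda\le\theta(1,d)$. Consider any family of coordinatewise nondecreasing functions $F$ of $(S_z)_{z\in B}$. We claim that, with probability at least $1-32\eta$, none of them exceeds its own quantile of order $1-\eta/2$.

To see this, let $y_z$ be the smallest value that $S_z$ takes with positive probability on $A_z(16\eta)$. By Proposition \ref{p1}, $P(S_z\ge y_z\text{ for all }z\in B)\ge\eta$. So the quantile of $F$ is at least $F(y)$. To exceed it we need $S_z>y_z$ for some $z$, and this implies $A_B(16\eta)$. The claim now follows from Proposition \ref{p1}. The same argument applies to lower tails.

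A \emph{dyadic range} is the set of indices $s$, on one side of the middle, with $2^j\le\bar s<2^{j+1}$. It splits into $O(\lambda)$ groups, each of which is either a single index or covers an interval of ranks with $\rho\lambda\le\min(\theta(1,1),\theta(1,2))$. The product of two groups contains a marked cell with probability at most $64\eta$:
\begin{itemize}
\item If both groups are of the second kind, use the claim with $d=2$ and $c\equiv1$.
\item If only one is a single index, say $t$, label the observations by their second ranks. Use the claim with $d=1$ and $c_r=\sum_{j\ge r}(j(n-j))^{-1/2}$, where $j$ runs over the ranks covered by $t$.
\item If both are single indices, the probability is at most $\eta$.
\end{itemize}
Hence the product of two dyadic ranges contains a marked cell with probability $O(\eta\lambda^2)$. The irregular cells with $\mu_{st}\ge k^{-\eps}$ are covered by $O(\eps\log^2k)$ such products. Together they contribute $O(\eps)$.

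Cells with $\mu_{st}<k^{-\eps}$ exist only if $n<k^2$. Count the two ranks of an observation from the nearest corner. The expected number of observations for which the product of these ranks is at most $nk^{-\eps}$ is $O(k^{-\eps}\log n)=o(1)$. If there are no such observations, then each of the corresponding $Q_{st}$ takes a deterministic value. That value has probability above $1/2$, so it lies in $[L_{st},U_{st}]$. Thus these cells contribute $o(1)$.

\subsection{The regular cells}

Take the sample to be uniform on $[0,1]^2$, with empirical distribution function $F_n$. By Tusn\'ady (1977), it can be constructed together with a two-parameter Brownian bridge $\mathbb B$ so that, for an absolute constant $C$ and all $y>0$,
\[
P\Big(\sup_{u,v}\big|n(F_n(u,v)-uv)-\sqrt n\,\mathbb B(u,v)\big|>(C\log n+y)\log n\Big)\le Ce^{-y/C}.
\]
Put $\ell(u)=\log(u/(1-u))$. A computation of covariances shows that
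\[
Z(\ell(u),\ell(v))=\frac{\mathbb B(u,v)-v\,\mathbb B(u,1)-u\,\mathbb B(1,v)}{\sqrt{uv(1-u)(1-v)}}
\]
is the field from Fact \ref{f1} with $d=2$.

Let $(u,v)=(i/n,j/n)$ lie in a regular cell. Let $u^*$ and $v^*$ be the $i$-th and $j$-th marginal order statistics, so that $u=F_n(u^*,1)$ and $v=F_n(1,v^*)$. Then
\[
C_n(u,v)-uv=[F_n(u^*,v^*)-u^*v^*]-v^*(u-u^*)-u^*(v-v^*)-(u-u^*)(v-v^*).
\]
Put $\omega^2=nuv(1-u)(1-v)$. In a regular cell $16\omega^2\ge\mu_{st}\ge\max(k^\eps,n/k^2)\ge n^{\eps/3}$. By Bernstein's inequality, with probability $1-O(1/n)$ we have $|u-u^*|=O(\sqrt{u(1-u)\log n/n})$ at all these points, and the same for $v$. Hence, with probability $1-O(1/n)$, uniformly over these points,
\[
\sqrt n\,q_n(u,v)=Z(\ell(u^*),\ell(v^*))\big(1+O(\sqrt{\log n}/\omega)\big)+O(\log^2n/\omega).
\]

The image of a regular cell under $(\ell,\ell)$ has diameter $O(k^{-\eps})$. The point $(\ell(u^*),\ell(v^*))$ lies within $O(k^{-\eps/7})$ of this image. By Fernique's theorem, with probability $1-O(1/k)$ the H\"older norm of $Z$ of order $1/3$ is $O(\sqrt{\log k})$ on all unit squares that meet $[-\log k,\log k]^2$. Consequently, outside an event of probability $O(1/k)=o(\eta)$, every regular $\sqrt nQ_{st}$ differs by $O(k^{-\eps/22})$ from all values of $Z$ on the image of its cell.

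Let $2\bar\Phi(b)=\eta$, so that $b^2\sim2\lambda$. The coupling shows that $\sqrt nU_{st}$ and $-\sqrt nL_{st}$ equal $b+o(1/b)$, uniformly over regular cells. Let $\mathcal D$ be the union of the images of the regular cells. Up to $o(1)$, the probability that a regular cell is marked lies between two probabilities of the form $P(\sup_{\mathcal D}|Z|>b')$ with $b'=b+o(1/b)$.

On a regular cell $|\ell(u)|=\log(k/\bar s)+O(1)$. So $\mathcal D$ lies between two polygons of the form
\[
\{\max(|x|,|y|)\le(1-\eps)\log k+O(1),\ \ |x|+|y|\le\log n-\eps\log k+O(1)\}.
\]
They have area $(1+O(\eps))a_{k,n}$ and perimeter $O(\log k)$. To obtain \eqref{poisson} by letting $\eps\to0$, it remains to show that for such a polygon $\mathcal P$
\begin{equation}\label{gauss}
-\log P\Big(\sup_{\mathcal P}|Z|\le b'\Big)\sim|\mathcal P|\,\eta\lambda^2 .
\end{equation}

For a fixed square $R$, Fact \ref{f1} gives $P(\sup_R|Z|>b')\sim|R|\eta\lambda^2$. Indeed, exceedances of both signs require an increment of $Z$ above $2b'$, which by Borell's inequality has probability at most $e^{-b^2+O(b)}$. Cover $\mathcal P$ by $(1+o(1))|\mathcal P|$ unit squares. By the Gaussian correlation inequality (Royen (2014)), the probability of an intersection of symmetric convex events is at least the product of their probabilities. This proves the upper bound in \eqref{gauss}.

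For the lower bound, fix $g\ge1$. Place in $\mathcal P$ a lattice of $(1+o(1))|\mathcal P|/(g^2+g)^2$ squares of side $g^2$, separated by corridors of width $g$. Take two squares that are $j$ steps apart in one coordinate. Moving one of them towards the other by $jg$ in that coordinate multiplies all covariances between them by $e^{jg/2}$. So linear functionals of $Z$ on the two squares have correlation at most $e^{-jg/2}$ in absolute value. For any linear functionals $Y_R$ of $Z$ on the squares $R$, it follows that
\[
\operatorname{Var}\Big(\sum_RY_R\Big)\le p\sum_R\operatorname{Var}(Y_R),\qquad p=1+8\sum_{j\ge1}je^{-jg/2}.
\]
Under this condition, Theorem 1(i) of Chen et al.\ (2015) gives $P(\bigcap_RE_R)\le\prod_RP(E_R)^{1/p}$ for events $E_R$ determined by finitely many values of $Z$ on $R$. By continuity of $Z$ we may take $E_R=\{\sup_R|Z|\le b'\}$. The left side of \eqref{gauss} is thus at least
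\[
(1+o(1))\,\frac{g^4}{p\,(g^2+g)^2}\,|\mathcal P|\,\eta\lambda^2 .
\]
Letting $g\to\infty$ completes the proof. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux and B.~Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.}, 2177--2216, 2011.

R.~H. Berk and D.~H. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete}, 47:47--59, 1979.

E.~Carlen, E.~H. Lieb and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.}, 13:1--17, 2006.

W.-K. Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280:643--689, 2015.

B.~\'Cmiel and B.~Gibas. The post-hoc test for local dependence. arXiv:2512.20280, 2025.

B.~\'Cmiel and T.~Ledwina. Detecting dependence structure: visualization and inference. arXiv:2410.05858, 2024.

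J.~Dvo\v{r}\'ak and T.~Mrkvi\v{c}ka. Graphical tests of independence for general distributions. \emph{Comput. Statist.}, 37:671--699, 2022.

J.~H.~J. Einmahl. Extension to higher dimensions of the Jaeschke--Eicker result on the standardized empirical process. \emph{Comm. Statist. Theory Methods}, 25:813--822, 1996.

V.~Gontscharuk and H.~Finner. Asymptotics of goodness-of-fit tests based on minimum $p$-value statistics. \emph{Comm. Statist. Theory Methods}, 46:2332--2342, 2017.

P.~Harremo\"es. Some new maximal inequalities. \emph{Statist. Probab. Lett.}, 78:2776--2780, 2008.

N.~Keller and O.~Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. \emph{Discrete Anal.}, Paper 13, 2019.

B.~Lausen and M.~Schumacher. Maximally selected rank statistics. \emph{Biometrics}, 48:73--85, 1992.

L.~Leibovich and Z.~Yakhini. Mutual enrichment in ranked lists and the statistical assessment of position weight matrix motifs. \emph{Algorithms Mol. Biol.}, 9:11, 2014.

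I.~Medovikov. Dependence maps for time series. arXiv:2612.04858, 2026.

R.~Miller and D.~Siegmund. Maximally selected chi square statistics. \emph{Biometrics}, 38:1011--1016, 1982.

A.~Moscovich, B.~Nadler and C.~Spiegelman. On the exact Berk--Jones statistics and their $p$-value calculation. \emph{Electron. J. Stat.}, 10:2329--2354, 2016.

V.~I. Piterbarg. \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, 1996.

S.~B. Plaisier, R.~Taschereau, J.~A. Wong and T.~G. Graeber. Rank--rank hypergeometric overlap: identification of statistically significant overlap between gene-expression signatures. \emph{Nucleic Acids Res.}, 38:e169, 2010.

T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48:139--145, 2014.

G.~Tusn\'ady. A remark on the approximation of the sample DF in the multidimensional case. \emph{Period. Math. Hungar.}, 8:53--55, 1977.

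\endgroup
\end{document}
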